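# Stationary Points on a Sphere and Ten Concurrent Normals

Claude

*Autonomous unpublished manuscript*

**Summary.** A least squares problem on the unit sphere of $\mathbb R^n$ with distinct singular values has at most $2n$ stationary points. We show that for $n\ge5$ every $C^3$ function on this sphere has at least ten stationary points after a suitable linear term is added. Hence every convex body in $\mathbb R^n$, $n\ge 5$, with $C^3$ boundary of positive curvature has ten normals through one point, which we do not prove to be interior in general. For $n=5$ the number is sharp and is the one predicted by the concurrent normals conjecture. For such bodies and all $n\ge4$ we also obtain eight normals through an interior point.

*Subject Classifications:* AMS: 52A20, 58E05, 90C26, 35A27.

## 1. Introduction

Let $S$ be the unit sphere of $\mathbb R^n$, let $f$ be a real function of class $C^3$ on $S$, and let $b$ be an $n$-vector. We consider the stationary points of

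$$f_b(x):=f(x)-b^Tx\qquad\text{subject to}\qquad \|x\|=1. \tag{1.1}$$

Let $N(f)$ be the supremum, over all $b$, of their number.

For $f(x)=\|Ax\|^2$ this is the problem studied by Forsythe and Golub [4] and by Gander [5]. If the eigenvalues of $A^TA$ are distinct, their description of the solutions gives $N(f)=2n$. We ask whether another objective can have fewer stationary points in the worst case.

The question has a geometric form. Call a convex body $K$ *smooth* if its boundary is $C^3$ and has positive curvature. If $f$ is the support function of $K$, the stationary points of (1.1) correspond to the boundary points whose normal lines pass through $b$. Every $f$ is such a support function after adding a large constant.

The *concurrent normals conjecture* [2, Problem A3] asserts that some interior point of a convex body lies on normals from $2n$ boundary points. Heil [8, 9] proved it for $n=2,3$, and his argument gives six normals in higher dimensions. Pardon [13] proved it for $n=4$ and $C^{1,1}$ boundaries. Points on six normals are studied further in [6, 11], and a symplectic interpretation is given in [3]. Larger numbers are known for polytopes [12]. For smooth bodies with $n\ge5$ we know of no earlier bound above six.

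**Theorem 1.** *If $n\ge5$, then $N(f)\ge10$ for every $f\in C^3(S)$. Equivalently, for every smooth convex body in $\mathbb R^n$, $n\geq 5$, some point of $\mathbb R^n$ lies on normals from ten different boundary points.*

Thus for $n\le5$ the minimum of $N(f)$ is $2n$, and the least squares problem attains it.

**Corollary 1.** *The concurrent normals conjecture holds for every smooth convex body in $\mathbb R^5$ whose centres of curvature lie in its interior. In particular it holds for smooth bodies of constant width in $\mathbb R^5$.*

**Theorem 2.** *If $n\ge4$, every smooth convex body in $\mathbb R^n$ has an interior point lying on normals from eight different boundary points.*

The starting point is the singular case of the normal equations in [5, Theorem 3], in which two stationary points share one value. For a quadratic, [5, Theorem 1] orders all stationary values, and this case is easy to locate. For a general $f$ no such order is available. We therefore define the singular case homologically and show that it occurs at two levels for a single $b$.

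The tool is the microsupport of Kashiwara and Schapira [10]. Lemma 4 is a version of Tamarkin's separation argument [14], see also [7]. The new step is to apply it to truncations of the cohomology of the sublevel sets, whose microsupport is estimated in Lemma 5.

## 2. The Normal Equations

Extend $f$ to a function $H$ on $\mathbb R^n\setminus\{0\}$, positively homogeneous of degree one. Then $x$ is stationary for $f_b$ with value $c$ if and only if

$$\nabla H(x)-cx=b,\qquad \|x\|=1. \tag{2.1}$$

Let $R(x)$ be the restriction of $\nabla^2H(x)$ to $x^\perp$, with eigenvalues $r_1(x)\le\dots\le r_{n-1}(x)$. The Hessian of $f_b$ at a solution of (2.1) is $R(x)-cI$.

The left side of (2.1) is a proper map $\Psi:S\times\mathbb R\to\mathbb R^n$. Its regular values are the $b$ for which $f_b$ is a Morse function. By Sard's theorem they are dense.

For large $\|b\|$ the function $f_b/\|b\|$ is $C^2$-close to a linear function of norm one. It then has exactly two stationary points, both nondegenerate, near $\pm b/\|b\|$.

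In proving Theorem 1 we may clearly make

*Assumption 1.* Every $f_b$ has finitely many stationary points.

**Lemma 1.** *Under Assumption 1, for each $1\le i\le n-2$ some Morse function $f_b$ has a stationary point of index $i$.*

*Proof.* If $r_i(x)<r_{i+1}(x)$ for some $x$, choose $c$ between these numbers and define $b$ by (2.1). Then $x$ is nondegenerate of index $i$, and it persists when $b$ is moved to a nearby regular value.

Suppose instead that $r:=r_i=r_{i+1}$ everywhere. We use the classical argument for multiple principal curvatures. On the open set where the multiplicity of $r$ is smallest, $r$ and its eigenspaces are of class $C^1$. Take independent local $C^1$ eigenvector fields $V_1,V_2$.

Differentiating $V_1(\nabla H)=rV_1$ and $V_2(\nabla H)=rV_2$ and subtracting, we obtain

$$(V_1r)V_2-(V_2r)V_1=(R-rI)[V_1,V_2].$$

The left side belongs to the eigenspace and the right side is orthogonal to it. Hence $V_1r=0$, and $\nabla H(x)-r(x)x$ is constant along an integral curve of $V_1$. This contradicts Assumption 1. □

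## 3. Bars and Exchange Levels

We write

$$W(b,c):=\{x\in S: f_b(x)\le c\},\qquad m(b):=\min f_b,$$

and we denote by $\Sigma(b,c)$ the set of stationary points of $f_b$ with value $c$. Homology and cohomology have coefficients in $\mathbb Z/2$.

Suppose $f_b$ has finitely many stationary points. As $c$ increases, the groups $H_i(W(b,c))$ and the maps between them decompose into finitely many intervals $[c',c'')$, the *bars of degree $i$*. Their finite endpoints are stationary values.

Exactly two bars are infinite, of degrees $0$ and $n-1$. If $f_b$ is a Morse function, each stationary point of index $i$ accounts for one endpoint. It is either the beginning of a bar of degree $i$ or the end of a bar of degree $i-1$.

**Lemma 2.** *If $f_b$ has finitely many stationary points and at least $p$ finite bars, then there are $b'$ arbitrarily near $b$ for which $f_{b'}$ has at least $2p+2$ stationary points.*

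*Proof.* By the stability theorem [1], the bars of two functions at uniform distance $\varepsilon$ can be matched so that endpoints move by at most $\varepsilon$ and unmatched bars have length at most $2\varepsilon$. So a nearby Morse function $f_{b'}$ has at least $p$ finite bars, besides the two infinite ones. Now count endpoints. □

**Definition.** Suppose $f_b$ has finitely many stationary points. We call $c$ an *exchange level of order $j$* of $f_b$ if a bar of degree $j-1$ ends at $c$ and a bar of degree $j$ begins at $c$.

For $1\le j\le n-2$ both bars are finite.

## 4. Some Facts about Microsupports

By a *complex* we mean an object of the bounded derived category of sheaves of $\mathbb Z/2$-vector spaces. We write $\mathbf 1_Z$ for the constant sheaf on a locally closed set $Z$, extended by zero. The truncation $\tau_{<j}$ retains the cohomology sheaves of degree less than $j$.

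The microsupport $SS(\mathcal G)$ of a complex on a manifold is a closed conic set of covectors, determined locally by $\mathcal G$. In a distinguished triangle, the microsupport of each term lies in the union of the other two. We use the following results from [10]. None of them requires constructibility.

**(M1)** If $p$ is proper on the support of $\mathcal G$, every covector of $SS(Rp_*\mathcal G)$ pulls back, at some point of the fibre, to a covector of $SS(\mathcal G)$ (Proposition 5.4.4).

**(M2)** If $p$ is a submersion, $SS(p^{-1}\mathcal G)$ is the pullback of $SS(\mathcal G)$. A complex has its microsupport in the zero section if and only if its cohomology sheaves are locally constant (Proposition 5.4.5).

**(M3)** If $SS(\mathcal P)$ and $SS(\mathcal G)$ have no nonzero covector in common, then $SS(R\mathcal Hom(\mathcal P,\mathcal G))\subset SS(\mathcal G)-SS(\mathcal P)$ (Proposition 5.4.14).

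**(M4)** Let $\gamma$ be a closed convex cone in a vector space $X$, and let $Y$ be a manifold. Let $X'$ be $X$ with the topology consisting of the open sets $\Omega$ with $\Omega-\gamma\subset\Omega$. A complex on $X\times Y$ is an inverse image from $X'\times Y$ if and only if the $X$-component of every covector in its microsupport is nonnegative on $\gamma$ (Proposition 5.2.3 and Sect. 3.5).

From now on $X=\mathbb R^n\times\mathbb R$, with points $z=(b,c)$, and $\pi:X\times S\to X$ is the projection. For compact $B\subset S$, let $\Gamma(B)$ be the convex cone generated by the covectors $(x,1)$, $x\in B$, with $\Gamma(\emptyset)=\{0\}$. Its dual cone is

$$\gamma(B)=\{(b,c): b^Tx+c\ge0\ \text{ for all }x\in B\}.$$

A complex on $X$ is *of type $B$* if its microsupport lies in $X\times\Gamma(B)$. Each nonzero covector of the microsupport then has the form $t(y,1)$ with $t>0$ and $y\in\operatorname{conv}B$. We call $y$ a *slope* of the complex at the base point of the covector.

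**Lemma 3.** *The complexes of type $B$ include the constant complexes, and they are closed under shifts, cones and truncations. If $Z\subset X\times S$ is closed and $Z+\gamma(B)\subset Z$, then $R\pi_*\mathbf 1_Z$ is of type $B$. So is $\mathbf 1_Z$ if $Z\subset X$ is closed and $Z+\gamma(B)\subset Z$.*

*Proof.* The assertions on constants, shifts and cones are immediate. Inverse images commute with truncations, so (M4) gives the assertion on truncations. The complement of $Z$ is open in the coarser topology of (M4). The last two assertions therefore follow from (M4) and (M1). □

Define $q,s:X\times(0,\infty)\to X$ by

$$q(b,c,a)=(b,c),\qquad s(b,c,a)=(b,c-a).$$

**Lemma 4.** *Let $\mathcal P$ and $\mathcal G$ be of type $S$. Suppose that $\mathcal P$ has compact support and that $\mathcal G$ vanishes where $c<m(b)$. If there is a nonzero morphism $q^{-1}\mathcal P\to s^{-1}\mathcal G$, then there are $b$, $y$ and $c>c'$ such that $y$ is a slope of $\mathcal P$ at $(b,c)$ and of $\mathcal G$ at $(b,c')$.*

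*Proof.* By (M2), the covectors in the microsupports of $q^{-1}\mathcal P$ and $s^{-1}\mathcal G$ have the forms

$$(ty,\ t,\ 0)\qquad\text{and}\qquad(t'y',\ t',\ -t'),\qquad t,t'\ge0.$$

They can agree only if both vanish. By (M3), the covectors in the microsupport of $\mathcal H:=R\mathcal Hom(q^{-1}\mathcal P,s^{-1}\mathcal G)$ have the form

$$(t'y'-ty,\ \ t'-t,\ \ -t'). \tag{4.1}$$

The projection $p(b,c,a)=a$ is proper on the support of $\mathcal H$. A nonzero covector (4.1) is a pullback under $p$ only if $t=t'>0$ and $y=y'$. This is the desired conclusion, with $c'=c-a$.

If it never happens, (M1) and (M2) show that $Rp_*\mathcal H$ has locally constant cohomology on $(0,\infty)$. For large $a$ the supports of $q^{-1}\mathcal P$ and $s^{-1}\mathcal G$ are disjoint. Hence $Rp_*\mathcal H=0$, and

$$\operatorname{Hom}(q^{-1}\mathcal P,s^{-1}\mathcal G)=H^0\big((0,\infty);Rp_*\mathcal H\big)=0,$$

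contrary to the hypothesis. □

## 5. Characterization of the Slopes

Put $u(z,x):=f(x)-b^Tx-c$ and

$$\mathcal F:=R\pi_*\mathbf 1_{\{u\le0\}},\qquad \mathcal F_j:=\tau_{<j}\mathcal F\quad(j\ge1).$$

Since $\pi$ is proper, the stalk of $\mathcal F$ at $z$ is the cohomology of $W(z)$. By Lemma 3, $\mathcal F$ and $\mathcal F_j$ are of type $S$. The next lemma shows that, when the stationary points are finite in number, slopes of length less than one occur only at exchange levels.

**Lemma 5.** (i) *Every slope of $\mathcal F_j$ at $(b_0,c_0)$ lies in $\operatorname{conv}\Sigma(b_0,c_0)$.*

(ii) *If $f_{b_0}$ has finitely many stationary points and $c_0$ is not an exchange level of order $j$, every such slope lies in $\Sigma(b_0,c_0)$.*

*Proof.* Write $z_0=(b_0,c_0)$, $u_0=u(z_0,\cdot)$ and $\Sigma=\Sigma(z_0)$. Gradients are taken on $S$. We first remove the dependence on $z$ away from $\Sigma$.

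Let $B$ be a compact neighbourhood of $\Sigma$, empty if $\Sigma$ is empty. Choose a smooth $\chi:S\to[0,1]$ which vanishes near $\Sigma$ and for which $1-\chi$ has its support in the interior of $B$. There are $\kappa,\delta>0$ such that

$$\|\nabla u_0\|\ge\kappa\quad\text{on}\quad T:=\{x\in\operatorname{supp}\chi:\ |u_0(x)|\le\delta\}.$$

Decrease $\delta$ until $\delta(1+2\max\|\nabla\chi\|)<\kappa/2$. Let $U$ be an open neighbourhood of $z_0$ such that $|u-u_0|<\delta$ and $\|\nabla u-\nabla u_0\|<\delta$ on $U\times S$.

On all of $X\times S$ define

$$u_-:=(1-\chi)u+\chi(u_0+\delta),\qquad u_+:=(1-\chi)u+\chi(u_0-\delta).$$

Put $W_\pm(z):=\{x:u_\pm(z,x)\le0\}$ and $C_\pm:=W(b_0,c_0\pm\delta)$. For $z\in U$ we have

$$C_-\subset W_-(z)\subset W(z)\subset W_+(z)\subset C_+. \tag{5.1}$$

The two middle inclusions are homotopy equivalences. To see this, fix $z\in U$ and let $(v,w)$ be either $(u,u_-)$ or $(u_+,u)$. The set $\{v\le0<w\}$ lies in $T$. On $T$ the gradients of $v$ and $w$ differ from $\nabla u_0$ by less than $\kappa/2$. Both functions therefore decrease there at a rate of at least $\kappa^2/2$ along the flow of $-\nabla u_0$.

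A trajectory starting at a point $x$ of $\{v\le0<w\}$ stays in $\{v\le0\}$ until it meets $\{w=0\}$. It does so transversally, within time $2w(x)/\kappa^2$. Stopping the flow at that time is a deformation retraction of $\{v\le0\}$ onto $\{w\le0\}$. Consequently restriction gives isomorphisms

$$R\pi_*\mathbf 1_{\{u_+\le0\}}\ \cong\ \mathcal F\ \cong\ R\pi_*\mathbf 1_{\{u_-\le0\}}\qquad\text{on }U. \tag{5.2}$$

(i) The set $\{u_-\le0\}$ is mapped into itself by the translations in $\gamma(B)$, because $u_-$ does not depend on $z$ for $x\notin B$. By Lemma 3 and (5.2), the slopes of $\mathcal F_j$ at $z_0$ lie in $\operatorname{conv}B$. Let $B$ shrink to $\Sigma$.

(ii) Take for $B$ a union of disjoint closed caps $B_i$, one around each point of $\Sigma$. Take $\delta$ so small that $[c_0-\delta,c_0+\delta]$ contains no stationary value other than $c_0$.

We use the following remark. Let $\mathcal A\to\mathcal B\to\mathcal C$ be a distinguished triangle whose connecting map $H^{j-1}\mathcal C\to H^j\mathcal A$ is zero. Then there is a distinguished triangle

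$$\tau_{<j}\mathcal A\to\tau_{<j}\mathcal B\to\tau_{<j}\mathcal C. \tag{5.3}$$

Indeed, the cone of the first arrow has no cohomology in degrees $\ge j$. It maps to $\mathcal C$, and the long exact sequences show that this map is an isomorphism in degrees $<j$.

We distinguish two cases.

a) *No bar of degree $j-1$ ends at $c_0$.* Then $H^{j-1}(C_+)\to H^{j-1}(C_-)$ is surjective. By (5.1), so is $H^{j-1}(W(z))\to H^{j-1}(C_-)$ for $z\in U$.

The set $W_-(z)\setminus C_-$ lies in the union of the interiors of the caps. Put

$$Z_i:=(X\times C_-)\cup\big(\{u_-\le0\}\cap(X\times B_i)\big),\qquad \mathcal R_i:=R\pi_*\mathbf 1_{Z_i\setminus(X\times C_-)}.$$

Both $Z_i$ and $X\times C_-$ are closed and stable under $\gamma(B_i)$. So $\mathcal R_i$ is of type $B_i$ by Lemma 3. By (5.2) we have on $U$ a triangle

$$\textstyle\bigoplus_i\mathcal R_i\to\mathcal F\to\mathcal C_-,$$

where $\mathcal C_-$ is the constant complex with the cohomology of $C_-$. By the surjectivity above, (5.3) applies.

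b) *No bar of degree $j$ begins at $c_0$.* Then $H^j(C_+)\to H^j(C_-)$ is injective. By (5.1), so is $H^j(C_+)\to H^j(W(z))$ for $z\in U$.

The set $C_+\setminus W_+(z)$ lies in the union of the interiors of the caps. This time put

$$Z_i:=(X\times C_+)\setminus\big(\{u_+>0\}\cap(X\times\operatorname{int}B_i)\big),\qquad \mathcal R_i:=R\pi_*\mathbf 1_{(X\times C_+)\setminus Z_i}.$$

Again $\mathcal R_i$ is of type $B_i$. On $U$ we have a triangle

$$\textstyle\mathcal C_+\to\mathcal F\to\bigoplus_i\mathcal R_i[1]$$

with $\mathcal C_+$ constant. By the injectivity above, (5.3) applies.

In either case $\mathcal F_j$ belongs on $U$ to a triangle whose other terms are a constant complex and a direct sum of complexes of types $B_i$. Its slopes at $z_0$ therefore lie in $\bigcup_i\operatorname{conv}B_i$. Let the caps shrink to their centres. □

## 6. Two Exchange Levels for One Linear Term

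**Theorem 3.** *Suppose Assumption 1 holds, and let $1\le j$ and $j+2\le k\le n-2$. Then there are $b$ and $c>c'$ such that each of $c,c'$ is an exchange level of $f_b$ of order $j$ or $k$, and*

$$\operatorname{conv}\Sigma(b,c)\cap\operatorname{conv}\Sigma(b,c')\ne\emptyset. \tag{6.1}$$

*Proof.* Let $\mathcal Q$ be the truncation of $\mathcal F$ to the degrees $j,\dots,k-1$. It is of type $S$ and belongs to a triangle

$$\mathcal F_j\to\mathcal F_k\to\mathcal Q. \tag{6.2}$$

For large $\|b\|$, each $W(b,c)$ is empty, contractible or equal to $S$. For bounded $b$ and large $|c|$ it is empty or equal to $S$. Hence $\mathcal Q$ has compact support.

Restriction from $W(b,c)$ to $W(b,c-a)$ defines a morphism $q^{-1}\mathcal F\to s^{-1}\mathcal F$. Truncating it gives a morphism

$$q^{-1}\mathcal Q\to s^{-1}\mathcal Q. \tag{6.3}$$

By Lemma 1, some Morse function $f_b$ has a stationary point of index $j+1$. It therefore has a bar of degree $j$ or $j+1$, and both degrees are retained in $\mathcal Q$. If $c-a$ and $c$ are regular values inside that bar, (6.3) is nonzero on the stalk at $(b,c,a)$.

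Lemma 4 now gives some $b$, two levels $c>c'$, and a vector $y$ which is a slope of $\mathcal Q$ at both $(b,c)$ and $(b,c')$. By (6.2), at each of these points $y$ is a slope of $\mathcal F_j$ or of $\mathcal F_k$. By Lemma 5 (i), $y$ belongs to the intersection (6.1).

A unit vector is an extreme point of the unit ball. If $\|y\|=1$, it would thus belong to both $\Sigma(b,c)$ and $\Sigma(b,c')$, giving $c=f_b(y)=c'$. So $\|y\|<1$. By Lemma 5 (ii), both levels are exchange levels of order $j$ or $k$. □

*Proof of Theorem 1.* Make Assumption 1 and apply Theorem 3 with $j=1$ and $k=3$. This is allowed because $n\ge5$.

If one level has order $1$ and the other has order $3$, then $f_b$ has finite bars of degrees $0,1,2$ and $3$.

If both have the same order $i\in\{1,3\}$, then $f_b$ has two bars of degree $i-1$ with different ends and two bars of degree $i$ with different beginnings.

In both cases there are four finite bars. Lemma 2 gives ten stationary points. □

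*Proof of Corollary 1.* The critical values of $\Psi$ are the centres of curvature. If they lie in $\operatorname{int}K$, the number of solutions of (2.1) is locally constant on the connected set $\mathbb R^n\setminus\operatorname{int}K$. It equals two for large $\|b\|$. Hence the point given by Theorem 1 is interior.

If $K$ has constant width $\omega$, then $R(x)+R(-x)=\omega I$. So $0<r_i(x)<\omega$, and each centre of curvature lies strictly inside a normal chord of $K$. □

## 7. The Problem with an Interior Point

We now prove Theorem 2. Let $f$ be the support function of a smooth body $K$, and let $n\ge4$. We do not make Assumption 1. We may, however, suppose that $f_b$ has finitely many stationary points for every $b\in\operatorname{int}K$.

**Lemma 6.** *Some $f_b$ has more than one global minimizer. Every such $b$ lies in $\operatorname{int}K$.*

*Proof.* If the minimizer were always unique, it would define a continuous map $\mathbb R^n\to S$. On a large sphere this map is close to $b/\|b\|$ and has degree one. This is impossible.

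If $b\in\partial K$, the only minimizer is the outer unit normal at $b$. If $b\notin K$, then $m(b)<0$. Two distinct minimizers $x,x'$ cannot be antipodal, since $K$ has positive width. By sublinearity of the support function, $f_b$ would then be smaller than $m(b)$ at $(x+x')/\|x+x'\|$. □

*Proof of Theorem 2.* For $a\ge0$ put $E_a:=\{(b,c):c\ge m(b)+a\}$, and let $\mathcal E:=\mathbf 1_{E_0}$. By Lemma 3, $\mathcal E$ is of type $S$. It is locally constant off the graph of $m$.

Near a point $(b_0,m(b_0))$, the set $E_0$ agrees with

$$\{(b,c):\ f_b(x)\le c\text{ for some }x\in B\},$$

where $B$ is any compact neighbourhood of the minimizers of $f_{b_0}$. By Lemma 3, the slopes of $\mathcal E$ at this point lie in the convex hull of those minimizers.

The constant function $1$ on the sets $W(b,c)$ defines a morphism $\mathcal E\to H^0\mathcal F\to\mathcal F_2$. Complete it to a triangle

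$$\mathcal P\to\mathcal E\to\mathcal F_2. \tag{7.1}$$

The stalk of $\mathcal P$ vanishes whenever $W(b,c)$ is empty, contractible or equal to $S$. So $\mathcal P$ has compact support. We claim that the composite

$$q^{-1}\mathcal P\to q^{-1}\mathcal E\to s^{-1}\mathcal E, \tag{7.2}$$

whose second arrow is restriction, is not zero.

Suppose it is zero. By (7.1), the second arrow then extends to $q^{-1}\mathcal F_2$. Fixing $a$ and taking $H^0$, we obtain for every $a>0$ a sheaf map

$$\rho_a:H^0\mathcal F\to\mathbf 1_{E_a}\qquad\text{with}\qquad\rho_a(1)=1.$$

By Lemma 6, some $f_{b_0}$ has minimizers $x_1,\dots,x_p$ with $2\le p<\infty$. Choose disjoint closed caps $B_i$ around them. Choose an open neighbourhood $U=V\times J$ of $(b_0,m(b_0))$, with $V$ a ball and $J$ an interval, such that $m(\overline V)\subset J$ and $W(z)\subset\bigcup_i\operatorname{int}B_i$ for $z\in U$. For small $a$ the set $U\cap E_a$ is nonempty and connected.

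The indicator functions of the caps define sections $e_i$ of $H^0\mathcal F$ over $U$, with $\sum_i e_i=1$. Given $i$, take $l\ne i$ and $b=b_0+\varepsilon x_l\in V$ with $\varepsilon>0$. Since $x_l^Tx<1$ on $B_i$,

$$\min_{B_i}f_b>m(b_0)-\varepsilon\ge m(b).$$

For small $a$, the germ of $e_i$ therefore vanishes at the point $(b,m(b)+a)$ of $U\cap E_a$. Now $\rho_a(e_i)$ is a locally constant function on this connected set, so it is zero. For small $a$ this holds for all $i$, contradicting $\rho_a(1)=1$. The claim is proved.

Apply Lemma 4 to (7.2). We obtain $b$, a level $c>m(b)$, and a vector $y$ which is a slope of $\mathcal E$ at $(b,m(b))$ and of $\mathcal P$ at $(b,c)$. Since $\mathcal E$ is constant near $(b,c)$, the vector $y$ is a slope of $\mathcal F_2$ there.

By Lemma 5 (i), which needs no finiteness, $y$ lies in $\operatorname{conv}\Sigma(b,c)$ as well as in $\operatorname{conv}\Sigma(b,m(b))$. As before, $\|y\|<1$. Hence $f_b$ has at least two global minimizers, and $b\in\operatorname{int}K$ by Lemma 6.

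In particular $f_b$ has finitely many stationary points. Its two minimizers give a finite bar of degree $0$. By Lemma 5 (ii), $c$ is an exchange level of order $2$. Since $n\ge4$, this gives finite bars of degrees $1$ and $2$. By Lemma 2, an interior point near $b$ lies on eight normals. □

## 8. Example

Let

$$f(x)=\sum_{i=0}^{n-1}\mu_ix_i^2,\qquad 0<\mu_0<\dots<\mu_{n-1}.$$

By [5, Theorems 1 and 3], two stationary points have the same value only in the singular case. There $b_j=0$ for some $j$, and the two points satisfy

$$x_i=\frac{b_i}{2(\mu_i-\mu_j)}\qquad(i\ne j).$$

They differ only in the sign of $x_j$.

Suppose the segments joining two such pairs, for $j\ne k$, meet as in (6.1). Then $b_j=b_k=0$, and $b_i/(\mu_i-\mu_j)=b_i/(\mu_i-\mu_k)$ for all other $i$. Hence $b=0$. For the least squares problem, Theorem 3 thus selects exactly the linear term for which the stationary points are the $2n$ unit eigenvectors.

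## 9. Final Remarks

For $n=5$, Theorem 1 falls short of the concurrent normals conjecture in two respects. The body must be smooth, and the point is known to be interior only under the hypothesis of Corollary 1. In Sect. 7 the point is forced into $K$ because the lower of the two levels is the global minimum. We have no corresponding argument for an exchange level of order $1$.

Lemma 4 compares two levels, and each exchange level supplies two bars. This is why the method stops at ten. We make no assertion about the bound $2n$ for $n\ge6$.
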